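# A Short Proof of the Nickel–Schöbel Discretization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a maximum of finitely many affine functions outside the interior of a convex set $R\subseteq\mathbb{R}^n$. Suppose that this problem is solvable, that the unrestricted minimizers lie in the interior of $R$, and that the gradients span $\mathbb{R}^n$. By a theorem of Nickel and Schöbel, some optimal solution then lies in a zero-dimensional intersection of $\partial R$ with hyperplanes on which two of the functions agree. We prove this from two elementary lemmas, without cell decompositions, separation theorems or induction on the dimension. The spanning condition, left unstated in the original theorem, is necessary. With the same assumptions and a corrected candidate set, the argument also covers bumpy sets in the plane that are built from closed pieces.

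**Key words:** Reverse convex constraints, Piecewise linear programs, Discretization, Level sets

## 1. Introduction

Piecewise linear programs with a forbidden region are among the basic non-convex optimization problems. They occur, for example, in location theory, where a facility must be kept out of a given area (see Hamacher and Nickel [3]). Nickel and Schöbel [6] showed that such problems reduce to the inspection of finitely many points. Their central result, Theorem 6 of [6], treats convex forbidden sets in any dimension. Its proof rests on a cell decomposition, a classification of the level curves within a cell, and an induction on the dimension.

A shorter route is to apply the edge property of Hillestad and Jacobsen [4] to the epigraph of the objective. The shortest proof of that property known to us separates a feasible point from the forbidden set by a hyperplane and considers an extreme point of the resulting section. A dimension count on faces then places this point on an edge; see Averkov [1, Theorem 3.1] for a general version. Afterwards one must project back and show that the intersection with the boundary is finite. For reverse convex programming in general we refer to [5].

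The proof given here needs no epigraph, separating hyperplane or theory of faces. From linear programming it keeps only the passage to a basic solution, which we prove in a few lines. The key observation is that this passage, started at an optimal solution and kept at the optimal level, can never enter the interior of the forbidden set. A second passage of the same kind gives the finite intersection.

The ingredients are classical. Step 1 of the proof is the level set criterion used in [3] and [6], whose functional form is due to Tuy [8]. Step 2 adapts to sets the usual proof of the maximum principle for convex functions [7, Theorem 32.1]. Our contribution is to combine them into a short, complete proof. No result of the works just mentioned is assumed.

### 1.1. THE MODEL

Let $f_k(x)=a_k\cdot x+b_k$, $k=1,\dots,K$, be different affine functions on $\mathbb{R}^n$, and let $f=\max_k f_k$. For $R\subseteq\mathbb{R}^n$ we study

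$$\text{(ROL)}\qquad \min\{f(x): x\notin \operatorname{int}(R)\}.$$

The words *feasible* and *optimal* always refer to (ROL). The set of minimizers of $f$ on all of $\mathbb{R}^n$ is denoted by $\mathcal{X}^*$.

The sets $H_{ij}=\{x:f_i(x)=f_j(x)\}$, $i\ne j$, are the *construction hyperplanes*. A function $f_k$ is *active* at $x$ if $f_k(x)=f(x)$. We write

$$I(x)=\{k:f_k(x)=f(x)\},\qquad V=\operatorname{span}\{a_1,\dots,a_K\},\qquad r=\dim V.$$

Theorem 6 of [6] asserts that, for convex $R$ with $\mathcal{X}^*\subseteq\operatorname{int}(R)$, some optimal solution lies in a zero-dimensional intersection of $\partial R$ with construction hyperplanes. It presupposes that the minima exist. It also needs $r=n$, without which its conclusion fails (see Section 3.2).

Section 2 contains the two lemmas. In Section 3 we prove the theorem, derive the other results of [6] on convex sets, and examine the assumptions. Section 4 carries the proof over to bumpy sets, and Section 5 concludes.

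## 2. Active functions and segments

Both lemmas are standard (compare [2, Theorem 2.6] and [7, Theorem 6.1]).

LEMMA 1. *For every $x\in\mathbb{R}^n$ there is a point $y$ with $f(y)=f(x)$ and $I(y)\supseteq I(x)$ such that the gradients $a_i$, $i\in I(y)$, span $V$.*

*Proof.* Among the points with the first two properties choose $y$ with $I(y)$ maximal. If the third property fails, there are $d$ and $k$ with $a_i\cdot d=0$ for all $i\in I(y)$ and $a_k\cdot d>0$. Move from $y$ in direction $d$. The active functions keep the value $f(y)$, the others start below it, and $f_k$ tends to infinity. When the first of the others reaches $f(y)$, the value of $f$ is unchanged and the active set is larger, a contradiction. □

LEMMA 2. *Let $R$ be convex, $u\in\operatorname{int}(R)$, $z\in\operatorname{cl}(R)$ and $0<\lambda\leqslant1$. Then $\lambda u+(1-\lambda)z\in\operatorname{int}(R)$.*

*Proof.* If $z'\in R$ is close enough to $z$, the point equals $\lambda u'+(1-\lambda)z'$ for some $u'\in\operatorname{int}(R)$. So it lies in $\lambda\operatorname{int}(R)+(1-\lambda)z'$, which is an open subset of $R$. □

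## 3. Discretization for convex forbidden sets in $\mathbb{R}^n$

The second part of the following theorem is Theorem 6 of [6], with the number of hyperplanes and of intersection points made explicit. The set $R$ need not be closed or bounded.

THEOREM 1. *Let $R$ be convex, let $\mathcal{X}^*\subseteq\operatorname{int}(R)$, and let (ROL) have an optimal solution. Then there are an optimal solution $v\in\partial R$, a point $p\in\operatorname{int}(R)$ with $f(p)<f(v)$, and a set $J\subseteq I(v)\cap I(p)$ such that $(a_j)_{j\in J}$ is a basis of $V$.*

*If $r=n$, the line $\ell$ through $v$ and $p$ is the intersection of $n-1$ construction hyperplanes, and $\ell\cap\partial R$ consists of $v$ and at most one other point.*

*Proof.* Let $x$ be optimal and put $t=f(x)$. Every point with value less than $t$ lies in $\operatorname{int}(R)$. Since $x\notin\mathcal{X}^*$, there is such a point $x^0$.

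*Step 1: If $f(y)\leqslant t$, then $y\in\operatorname{cl}(R)$.* By convexity of $f$, the points $(1-\lambda)y+\lambda x^0$ with $0<\lambda\leqslant 1$ have value less than $t$. They lie in $R$ and tend to $y$ as $\lambda\downarrow0$.

*Step 2: The point $v$.* Apply Lemma 1 to $x$ and call the resulting point $v$. Put $z=x+\varepsilon(x-v)$. The functions active at $x$ equal $t$ at $x$ and at $v$, hence also at $z$. The others are below $t$ at $z$ if $\varepsilon>0$ is small. Thus $z\in\operatorname{cl}(R)$ by Step 1. If $v$ were in $\operatorname{int}(R)$, then so would be $x$, by Lemma 2. Hence $v$ is optimal, and $v\in\partial R$ by Step 1.

*Step 3: The point $p$.* Let $g=\max_{i\in I(v)}f_i$. Then $g\leqslant f$, with equality near $v$, and the gradients occurring in $g$ span $V$. Apply Lemma 1 to $g$ and $x^0$. This gives a point $w$ and a set $J\subseteq I(v)$, indexing a basis of $V$, with $f_j(w)=g(w)=g(x^0)<t$ for all $j\in J$. For $p=(1-\lambda)v+\lambda w$ with small $\lambda>0$, and for $j\in J$, we have

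$$f_j(p)\leqslant f(p)=g(p)\leqslant(1-\lambda)t+\lambda g(w)=f_j(p).$$

So $J\subseteq I(p)$ and $f(p)<t$, and therefore $p\in\operatorname{int}(R)$.

Finally let $r=n$ and fix $i\in J$. The $n-1$ hyperplanes $H_{ij}$, $j\in J\setminus\{i\}$, have independent normals $a_j-a_i$ and contain $v$ and $p$. Hence they intersect in $\ell$. By Lemma 2, each of the two half-lines of $\ell$ starting at $p$ meets $\partial R$ at most once. □

### 3.1. CONSEQUENCES

For $r=n=2$, Theorem 1 is the corollary on which the planar algorithm of [6] rests. We now deduce Theorems 4 and 5 of [6].

For part (a) we assume, as in [6], that no $f_i$ is redundant. The *cells* are then the polyhedra $C_i=\{x:i\in I(x)\}$, and $\mathcal{C}^\partial$ is the set of their faces of dimension at most $n-1$.

COROLLARY 1. *Under the assumptions of Theorem 1, the optimal solution $v$ has the following properties.*

(a) *If $r\geqslant2$, there is $c\in\mathcal{C}^\partial$ with $v\in c\cap\partial R$ and $\dim(c\cap\partial R)\leqslant n-r<n-1$.*

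(b) *If $r=n\geqslant2$ and $R$ is a polyhedron, then $\{v\}$ is the intersection of $n-1$ construction hyperplanes and one facet of $R$.*

*Proof.* ad (a). Fix $i\in J$. The set $c=C_i\cap\bigcap_{j\in J\setminus\{i\}}H_{ij}$ is a face of $C_i$. It contains $v$ and has dimension at most $n-r+1\leqslant n-1$.

Let $y\in c\cap\partial R$. Then $f(y)\geqslant t=f(v)$. Suppose that $f(y)>t$, and put $z=v+\varepsilon(v-y)$ with small $\varepsilon>0$. At $z$ the functions $f_j$, $j\in J$, have a common value slightly below $t$. They take the same value at some point $q$ of the segment $(v,p]$. As their gradients span $V$, we get $f(z)=f(q)<t$, so $z\in\operatorname{int}(R)$. Lemma 2 now gives $v\in\operatorname{int}(R)$, which is false. Hence $c\cap\partial R$ lies in the affine space $\{y:f_j(y)=t\text{ for all }j\in J\}$, which has dimension $n-r$.

ad (b). Take a facet of $R$ containing $v$. Its affine hull misses the interior point $p$, so it meets $\ell$ only in $v$. □

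### 3.2. THE ASSUMPTIONS

This subsection is not needed for the proofs above. It shows that our explicit assumptions give up nothing compared with [6], where $f$ attains its minimum and feasible points exist. The next lemma is a form of a standard fact on recession directions [7, Theorem 8.3].

LEMMA 3. *Let $R$ be convex and $\emptyset\ne\mathcal{X}^*\subseteq\operatorname{int}(R)$. If $a_k\cdot d\leqslant0$ for all $k$, then $\operatorname{int}(R)+d\subseteq\operatorname{int}(R)$.*

*Proof.* Take $x^*\in\mathcal{X}^*$ and $u\in\operatorname{int}(R)$. The ray from $x^*$ in direction $d$ lies in $\mathcal{X}^*\subseteq R$. Therefore

$$u+2d=\lim_{\varepsilon\downarrow0}\big((1-\varepsilon)u+\varepsilon(x^*+2d/\varepsilon)\big)\in\operatorname{cl}(R),$$

and Lemma 2 gives $u+d\in\operatorname{int}(R)$. □

THEOREM 2. *If $R$ is convex and $\emptyset\ne\mathcal{X}^*\subseteq\operatorname{int}(R)\neq\mathbb{R}^n$, then (ROL) has an optimal solution.*

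*Proof.* Among the feasible points of any given value choose $x$ with $I(x)$ maximal. Suppose that the gradients active at $x$ do not span $V$. The move in the proof of Lemma 1 then leads, in some direction $d$, to a point $e$ of the same value with a larger active set. By maximality $e\in\operatorname{int}(R)$. If $a_k\cdot d\geqslant0$ for all $k$, Lemma 3 applied to $x-e$ gives $x\in\operatorname{int}(R)$. Otherwise the move in direction $-d$ gives a second such point, and $x$ lies between two points of $\operatorname{int}(R)$. Both cases contradict the feasibility of $x$.

It therefore suffices to minimize $f$ over the finitely many closed sets

$$A_J=\{x\notin\operatorname{int}(R):J\subseteq I(x)\},$$

where $J$ indexes a basis of $V$. Note that $J\neq\emptyset$, since $f$ is not constant. Translations by $V^\perp$ preserve all $f_k$ and, by Lemma 3, also $\operatorname{int}(R)$. So we may replace $A_J$ by $A_J\cap V$. This is a closed subset of the line in $V$ on which the $f_j$, $j\in J$, agree, and their common value is an affine coordinate on that line. On $A_J\cap V$ this coordinate equals $f$ and is bounded below. Hence it attains a minimum whenever the set is nonempty. □

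The rank conditions are necessary. Under the assumptions of Theorem 2, translations by $V^\perp$ preserve $\operatorname{int}(R)$, its closure $\operatorname{cl}(R)$, and hence $\partial R$. They also preserve the construction hyperplanes, the faces of the cells, and the facets of $R$ if it is a polyhedron. Every nonempty intersection of such sets thus has dimension at least $n-r$. Consequently, Theorems 5 and 6 of [6] fail whenever $r<n$, and the dimension bound in Theorem 4 of [6] fails whenever $r<2$. For $n=1$ the candidate set in Theorem 5 of [6] is empty by definition.

So Theorems 1 and 2 and Corollary 1 cover every instance in which these three statements hold. The condition $r=n$ is automatic if $\mathcal{X}^*$ is nonempty and bounded.

EXAMPLE 1. Let $f(x)=\max\{x_1,-x_1,x_2,-x_2\}$ and let $R$ be the unit disc. Each construction line meets $\partial R$ twice, and different construction lines meet only at the origin. Thus the second point in Theorem 1 cannot be avoided, and "zero-dimensional" cannot be read as "a single point".

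## 4. Extension to bumpy sets

A set $R$ is *locally convex* at $y$ if $R\cap B$ is convex for some open ball $B$ centred at $y$. Let $N(R)$ be the set of points at which this fails; such points are classical in convexity (see [9]). The proof of Theorem 1 needs convexity only near optimal solutions.

THEOREM 3. *Let $R\subseteq\mathbb{R}^n$ be any set, let $r=n$ and $\mathcal{X}^*\subseteq\operatorname{int}(R)$, and let (ROL) have an optimal solution. If no optimal solution lies in $N(R)$, then there are an optimal solution $v$ and a line $\ell$, the intersection of $n-1$ construction hyperplanes, such that $v$ is an isolated point of $\ell\cap\partial R$ and an endpoint of a component of $\ell\cap\operatorname{cl}(R)$.*

*Proof.* Lemma 2, applied to $R\cap B$, gives the following fact.

(∗) If $y$ is optimal and $(y,u]\subseteq\operatorname{int}(R)$ for some $u\ne y$, then $y+\delta(y-u)\notin\operatorname{cl}(R)$ for all small $\delta>0$.

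Now follow the proof of Theorem 1. Steps 1 and 3 do not use the convexity of $R$. In Step 2 we have $f=t$ on $[z,v]$, so $[z,v]\subseteq\operatorname{cl}(R)$. If $v\in\operatorname{int}(R)$, the feasible point $y$ of $[x,v]$ nearest to $v$ is optimal and violates (∗) with $u=v$. So $v$ is again optimal and lies in $\partial R$. Step 3 yields $p$ and $\ell$ with $(v,p]\subseteq\operatorname{int}(R)$. By (∗), the points of $\ell$ close to $v$ on the other side lie outside $\operatorname{cl}(R)$. □

We recall the bumpy sets of [3, 6]. We take all pieces to be closed, and we read "curve segment" as a homeomorphic image of $[0,1]$.

DEFINITION 1. A closed convex set in $\mathbb{R}^2$ is a *bumpy set* without roots. Let $R_0$ be a bumpy set and $R_1$ a closed set such that $\operatorname{conv}(R_1)\subseteq R_0\cup R_1$ and $s=\partial R_0\cap R_1$ is a curve segment. Then $R=R_0\cup R_1$ is a bumpy set. Its *roots* are those of $R_0$ and the two endpoints of $s$.

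LEMMA 4. *If $R$ is a bumpy set, every point of $N(R)$ is a root.*

*Proof.* We use induction on the construction, the convex case being clear. Let $R=R_0\cup R_1$ and let $y$ not be a root. Then $R_0\cap B$ is convex for all small open discs $B$ centred at $y$. If $y\notin R_1$, a small $B$ misses $R_1$ and we are done.

Let $y\in R_1$. We claim that $\partial R_0\cap B\subseteq R_1$ for small $B$. This is clear if $y\notin\partial R_0$. Otherwise $y$ is a point of $s$ other than an endpoint. Near $y$, the set $\partial R_0$ coincides with the boundary $\Gamma$ of a bounded planar convex set, and $\Gamma$ is a simple closed curve or a segment. A short open subarc of $s$ through $y$ lies in $\Gamma$ and is therefore a neighbourhood of $y$ in $\Gamma$. This proves the claim.

Now take $u,u'\in R\cap B$. If both lie in $R_0$ or both lie in $R_1$, then $[u,u']\subseteq R$. Otherwise, say, $u\in R_0$ and $u'\in R_1\setminus R_0$. The segment then contains a point $b\in\partial R_0\cap B\subseteq R_0\cap R_1$. We have $[u,b]\subseteq R_0$ and $[b,u']\subseteq\operatorname{conv}(R_1)\subseteq R$. Hence $R\cap B$ is convex. □

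COROLLARY 2. *Let $R$ be a bumpy set, let $r=2$ and $\mathcal{X}^*\subseteq\operatorname{int}(R)$, and let (ROL) have an optimal solution. Then some optimal solution is a root or, for some construction line $H$, is both an isolated point of $H\cap\partial R$ and an endpoint of a component of $H\cap R$. There are finitely many such points.*

*Proof.* Combine Theorem 3 and Lemma 4. The set $R$ is the union of the initial convex set and the convex hulls of the added pieces, so each $H\cap R$ is a finite union of intervals. □

This is Theorem 8 of [6] with a corrected candidate set. There a construction line $H$ contributes candidates only if the whole of $H\cap\partial R$ is zero-dimensional. Taken literally, that rule can discard the optimum.

EXAMPLE 2. Take $f$ from Example 1 and $R_0=\{x\in[-5,5]^2:x_1+x_2\leqslant2\}$. Let $R_1$ be the triangle with vertices $(-5,-5)$, $(-5,-4)$ and $(-6,-6)$. The unique optimal solution for $R=R_0\cup R_1$ is $(1,1)$, which is not a root. The only construction line through it is $x_1=x_2$, and this line also contains the boundary segment from $(-6,-6)$ to $(-5,-5)$.

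For a simple polygon, $N(R)$ is the set of reflex vertices. So Theorem 3 also gives Lemma 8 of [6], with the same correction.

## 5. Conclusions

The discretization theorem for convex forbidden sets follows from two applications of the move to a basic solution, together with the segment property of convex sets. The first application preserves optimality, because the optimal level set lies in $\operatorname{cl}(R)$. When the gradients span $\mathbb{R}^n$, the second produces a line that enters $\operatorname{int}(R)$ and therefore meets $\partial R$ at most twice. Since convexity is needed only near optimal solutions, the bumpy case reduces to locating the points at which local convexity fails.
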